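# ExtraPAGE One Step at a Time: A Short Proof of Linear Convergence for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

EXTRAPAGE (Molodtsov et al., UAI 2025) solves finite-sum variational inequalities by combining an extrapolation step with the biased PAGE estimator. Its linear convergence was proved by unrolling a recursion over the whole trajectory, rearranging weighted double sums, and solving a system of parameter constraints. We give a short proof that needs none of these steps. A single nonnegative quantity is dissipated in each iteration, and every error term is a small fraction of it. This yields the full theorem, with the same Lyapunov function, stepsize range, rate and constants, as a one-step contraction in conditional expectation. As a by-product, a few more lines reduce the complexity bound of the method by a factor of $\sqrt n$.

## 1 INTRODUCTION

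Variational inequalities (VIs) give a common language for optimization and equilibrium problems. For an operator $F$, the task is to find $z^*\in\mathcal Z$ such that

$$\langle F(z^*),z-z^*\rangle\geqslant 0\quad\text{for all } z\in\mathcal Z. \tag{1}$$

**Example 1 (Minimization).** *If $f$ is smooth and convex and $F=\nabla f$, the solutions of (1) are the minimizers of $f$.*

**Example 2 (Saddle points).** *If $f(x,y)$ is smooth and convex-concave and $F=[\nabla_xf,-\nabla_yf]$, the solutions of (1) on the whole space are the saddle points of $f$.*

In learning problems the operator is often an average $F=\frac1n\sum_{i=1}^nF_i$ that is too expensive to evaluate at every step. The SARAH estimator [Nguyen et al., 2017] tracks it through differences of one sampled component at consecutive points. PAGE [Li et al., 2021] does the same and resets the estimate at random times.

Molodtsov et al. [2025] built EXTRAPAGE on this estimator and proved that it converges linearly for strongly monotone VIs. The difficulty is bias: the estimation error persists between iterations, and it is driven by displacements that depend on earlier errors. Their proof follows this dependence back to the first iteration. We show that one iteration is enough.

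### BRIEF LITERATURE REVIEW

• **Deterministic methods.** With exact operator values, EXTRAPAGE is the method of Popov [1980], a single-call relative of EXTRAGRADIENT [Korpelevich, 1976]. Its linear convergence is analyzed by Gidel et al. [2019] and Hsieh et al. [2019]. We borrow a standard device from this literature: a squared displacement kept in the potential pays for the Lipschitz error of the next step. The extra potential in our Theorem 2 is modeled on that of Gorbunov et al. [2022, Lemma 3.1].

• **Variance reduction for VIs.** With an unbiased estimator, Alacaoglu and Malitsky [2022] obtain the complexity $\mathcal O((n+\sqrt nL/\mu)\log\frac1\varepsilon)$. Biased recursive estimators are used in anchored methods by Cai et al. [2022, 2024] and by Lee and Kim [2026]. Tran-Dinh and Nguyen-Trung [2026] prove sublinear residual bounds for forward-reflected-backward splitting with biased estimators. Their analysis also involves inner products with the estimation error, as well as the two squared displacements in our $D^t$ below. These results concern other algorithms.

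• **The closest work.** The only proof of the EXTRAPAGE theorem that we know is in Molodtsov et al. [2025, Appendix C]. The algorithm, the Lyapunov function and its constants are theirs, including the weight $M$ that makes the bias term contract. The elementary one-step estimates that we rederive also appear there, and the recursion for the squared error goes back to Li et al. [2021]. Our contribution is the way these estimates are closed into a contraction.

### CONTRIBUTIONS

- *A one-step proof.* We bound every error term by a fraction of one quantity $D^t$. The proof has no sums over iterations and no auxiliary parameters, and it uses no outside lemma.
- *Full strength.* We keep the original assumptions and constants. The argument covers all $n\geqslant1$, whereas the original parameter check takes $n\geqslant4$.
- *A by-product.* The same descent lemma allows the stepsize $\frac1{30Ln}$, which replaces $n^{3/2}$ by $n$ in the complexity.

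### SETUP

**Notation.** We use the Euclidean inner product and norm. The symbol $\mathbb E_t$ denotes expectation conditional on all random draws made before iteration $t$. The algorithm has no projection, so we take $\mathcal Z=\mathbb R^d$ (see Remark 1).

**Assumption 1 (Lipschitzness in mean).** *For the random index $i\in\{1,\dots,n\}$ and all $z_1,z_2\in\mathcal Z$,*

$$\mathbb E_iF_i(z_1)=F(z_1),\qquad \mathbb E_i\|F_i(z_1)-F_i(z_2)\|^2\leqslant L^2\|z_1-z_2\|^2.$$

**Assumption 2 (Strong monotonicity).** *There is $\mu>0$ such that, for all $z_1,z_2\in\mathcal Z$,*

$$\langle F(z_1)-F(z_2),z_1-z_2\rangle\geqslant\mu\|z_1-z_2\|^2.$$

By Jensen's inequality $F$ is $L$-Lipschitz, so $\mu\leqslant L$. Assumption 2 and (1) give

$$\langle F(z),z-z^*\rangle\geqslant\mu\|z-z^*\|^2\quad\text{for all }z\in\mathcal Z. \tag{2}$$

## 2 ALGORITHM AND CONVERGENCE ANALYSIS

We first recall the method. In each iteration, the coin and the index $i^t$ are drawn independently of each other and of the past.

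---

**Algorithm 1** EXTRAPAGE [Molodtsov et al., 2025]

Choose $\gamma>0$, $p\in(0,1]$ and $z^0$. Set $z^{-1/2}=z^0$ and $G^{-1}=F(z^0)$. For $t=0,1,\dots$ compute

$$
\begin{aligned}
z^{t+1/2}&=z^t-\gamma G^{t-1},\\
G^t&=\begin{cases}F(z^{t+1/2})&\text{with probability }p,\\ G^{t-1}+F_{i^t}(z^{t+1/2})-F_{i^t}(z^{t-1/2})&\text{with probability }1-p,\end{cases}\\
z^{t+1}&=z^t-\gamma G^t.
\end{aligned}
$$

---

The analysis uses two displacements and the scaled estimation error. With the convention $G^{-2}=G^{-1}$, put

$$
\begin{aligned}
u^t&=z^t-z^{t+1/2}=\gamma G^{t-1},\\
v^t&=z^t-z^{t-1/2}=\gamma(G^{t-2}-G^{t-1}),\\
e^t&=\gamma\big(F(z^{t-1/2})-G^{t-1}\big).
\end{aligned}
$$

All three are known before the draws of iteration $t$, and $v^0=e^0=0$. For a weight $H>0$, define the *dissipation*

$$D^t=\|u^t\|^2+\|v^t\|^2+pH\|e^t\|^2 .$$

New estimation error is created by the step $\Delta^t=z^{t+1/2}-z^{t-1/2}$. Since $\Delta^t=v^t-u^t$, we have

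$$\|\Delta^t\|^2\leqslant2D^t. \tag{3}$$

This inequality takes the place of the unrolled recursion in the original proof.

Our two lemmas hold whenever

$$p=\frac1n,\qquad 0<\gamma\mu\leqslant\frac p{30},\qquad H\geqslant70n^2,\qquad H\gamma^2L^2\leqslant\frac1{12}. \tag{4}$$

The original choice $p=\frac1n$, $\gamma\leqslant\frac1{30Ln^{3/2}}$, $H=70n^3$ satisfies (4), because $\mu\leqslant L$ and $\frac{70}{900}<\frac1{12}$.

The first lemma collects what we need about the estimator.

**Lemma 1.** *Under Assumption 1 and (4),*

$$\mathbb E_te^{t+1}=(1-p)e^t,\qquad \mathbb E_t\|e^{t+1}\|^2\leqslant(1-p)\|e^t\|^2+\frac{D^t}{6H},\qquad \mathbb E_t\|v^{t+1}\|^2\leqslant\frac{D^t}{30n^2}.$$

With $M=\frac{1-p}{p-\gamma\mu}$, the Lyapunov function of Molodtsov et al. [2025] reads, before taking expectations,

$$W^t=\|z^t-z^*\|^2+\|v^t\|^2+2M\langle e^t,z^{t-1/2}-z^*\rangle+H\|e^t\|^2 .$$

Beyond contracting by the factor $1-\gamma\mu$, this function loses at least $\frac{14}{15}D^t$ in one iteration. Three error terms give back at most $\frac1{15}D^t$, $\frac16D^t$ and $\frac12D^t$. The main theorem records the balance.

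**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $p=\frac1n$, $0<\gamma\leqslant\frac1{30Ln^{3/2}}$, $H=70n^3$. Then for every $t\geqslant0$,*

$$\mathbb E_tW^{t+1}\leqslant(1-\gamma\mu)W^t-\tfrac15D^t. \tag{5}$$

*Moreover, for every $T\geqslant1$,*

$$
\begin{aligned}
\mathbb E\Big[&\|z^T-z^*\|^2+2\gamma M\big\langle F(z^{T-1/2})-G^{T-1},z^{T-1/2}-z^*\big\rangle+\gamma^2H\|F(z^{T-1/2})-G^{T-1}\|^2\\
&+\gamma^2\|G^{T-1}-G^{T-2}\|^2+2\gamma^2\|G^T-G^{T-1}\|^2\Big]\leqslant(1-\gamma\mu)^T\|z^0-z^*\|^2 .
\end{aligned}\tag{6}
$$

Theorem 1 of Molodtsov et al. [2025] is stated with the term $\gamma^2\|G^T-G^{T-1}\|^2$ in their main text, and with $\gamma^2\|G^{T-1}-G^{T-2}\|^2$ in their appendix. Inequality (6) contains both terms, so it implies both statements. Their two corollaries follow as well.

**Corollary 1.** *Under the conditions of Theorem 1,*

$$\mathbb E\Big[\tfrac12\|z^T-z^*\|^2+\tfrac{\gamma^2H}2\|F(z^{T-1/2})-G^{T-1}\|^2\Big]\leqslant(1-\gamma\mu)^T\|z^0-z^*\|^2 .$$

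**Corollary 2.** *If also $\gamma=\frac1{30Ln^{3/2}}$ and $0<\varepsilon\leqslant\frac12$, then $\mathcal O\big(\frac{Ln^{3/2}}\mu\log\frac1\varepsilon\big)$ iterations and expected oracle calls make the left side of (6) at most $\varepsilon\|z^0-z^*\|^2$.*

**Remark 1.** *The proof of Theorem 1 uses Assumption 1 and (2) only at the points $z^{t-1/2}$, together with $\mu\leqslant L$. It therefore applies unchanged to a domain $\mathcal Z$ that contains these points, which the original proof also requires.*

In our proof the power $n^{3/2}$ is needed in one place only, to bound the inner product $\langle e^t,\Delta^t\rangle$. Cancelling this term instead gives the following by-product, on which Theorem 1 does not depend.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $p=\frac1n$, $0<\gamma\leqslant\frac1{30Ln}$. Then*

$$\mathbb E\|z^T-z^*\|^2\leqslant3(1-\gamma\mu)^T\|z^0-z^*\|^2 .$$

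*In particular, for $\gamma=\frac1{30Ln}$ the iteration and expected oracle complexities are $\mathcal O\big(\frac{Ln}\mu\log\frac1\varepsilon\big)$.*

## 3 DISCUSSION

The table shows what has become of each stage of the original argument. Equation numbers in the left column refer to Molodtsov et al. [2025].

| Original proof | Present proof |
|---|---|
| Unroll the recursion for the displacement back to the start, (20) | The pointwise bound (3) |
| Sum over time with geometric weights and exchange double sums, (22) | Not needed |
| Match coefficients to get lower and upper constraints on $H$, (24)–(26) | Not needed |
| Choose three auxiliary parameters and check feasibility, (27)–(31) | Three bounds by $D^t$, and $\frac{14}{15}-\frac1{15}-\frac16-\frac12=\frac15$ |

The term $\|v^t\|^2$ is already present in the original Lyapunov function, but it is not used there to control $\Delta^t$. Using it for that purpose removes the dependence on the past. The bound of Theorem 2 is still weaker than the one available with unbiased estimators, and we make no claim that it is optimal.

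---

# Supplementary Material

## A GENERAL INEQUALITIES

For vectors $x,y$, a number $c>0$ and a random vector $Y$,

$$\|x+y\|^2\leqslant2\|x\|^2+2\|y\|^2, \tag{CS}$$

$$2|\langle x,y\rangle|\leqslant c\|x\|^2+\tfrac1c\|y\|^2, \tag{Young}$$

$$\mathbb E\|x+\mathbb EY-Y\|^2\leqslant\|x\|^2+\mathbb E\|Y\|^2. \tag{Var}$$

Under (4), the constant $M=\frac{1-p}{p-\gamma\mu}$ satisfies

$$(1-p)(M+1)=(1-\gamma\mu)M,\qquad 0\leqslant M\leqslant\tfrac{30}{29}n\leqslant\sqrt2\,n. \tag{7}$$

## B PROOF

We prove Lemma 1, a descent lemma and Theorem 1, and then deduce the corollaries. Each iterate takes finitely many values, so all expectations are finite.

***Proof of Lemma 1.*** Put $\delta_i=\gamma\big(F_i(z^{t+1/2})-F_i(z^{t-1/2})\big)$ and $\delta=\mathbb E_i\delta_i$. By Jensen's inequality, Assumption 1, (3) and (4),

$$\|\delta\|^2\leqslant\mathbb E_i\|\delta_i\|^2\leqslant2\gamma^2L^2D^t\leqslant\frac{D^t}{6H}.$$

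The update of $G^t$ says that

$$(e^{t+1},v^{t+1})=\begin{cases}(0,\;-\delta-e^t)&\text{with probability }p,\\ (e^t+\delta-\delta_{i^t},\;-\delta_{i^t})&\text{with probability }1-p.\end{cases} \tag{8}$$

The first claim is immediate from (8), and the second follows by (Var). For the third, (CS) gives

$$\mathbb E_t\|v^{t+1}\|^2\leqslant2p\|e^t\|^2+(1+p)\frac{D^t}{6H}\leqslant\frac{2D^t}{H}+\frac{D^t}{3H}\leqslant\frac{D^t}{30n^2}.\qquad\square$$

**Lemma 2 (Descent lemma).** *Under Assumptions 1, 2 and (4),*

$$\mathbb E_tW^{t+1}\leqslant(1-\gamma\mu)W^t-\tfrac7{10}D^t+2(1-\gamma\mu)M\langle e^t,\Delta^t\rangle .$$

*Proof.* Let $r=z^{t+1/2}-z^*$. Then $z^t-z^*=r+u^t$, $z^{t+1}-z^*=r+v^{t+1}$, and $v^{t+1}-u^t=e^{t+1}-\gamma F(z^{t+1/2})$. Expanding the two squares gives

$$\|z^{t+1}-z^*\|^2=\|z^t-z^*\|^2-\|u^t\|^2+\|v^{t+1}\|^2+2\langle e^{t+1}-\gamma F(z^{t+1/2}),r\rangle .$$

By (2) and (CS), $2\langle F(z^{t+1/2}),r\rangle\geqslant2\mu\|r\|^2\geqslant\mu\|z^t-z^*\|^2-2\mu\|u^t\|^2$. Hence

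$$W^{t+1}\leqslant(1-\gamma\mu)\|z^t-z^*\|^2-(1-2\gamma\mu)\|u^t\|^2+2(M+1)\langle e^{t+1},r\rangle+2\|v^{t+1}\|^2+H\|e^{t+1}\|^2 .$$

Take $\mathbb E_t$ and apply Lemma 1 to the last three terms. By (7), the inner product term becomes $2(1-\gamma\mu)M\langle e^t,r\rangle$. Subtracting $(1-\gamma\mu)W^t$ leaves

$$
\begin{aligned}
\mathbb E_tW^{t+1}-(1-\gamma\mu)W^t\leqslant{}&-\Big[(1-2\gamma\mu)\|u^t\|^2+(1-\gamma\mu)\|v^t\|^2+(p-\gamma\mu)H\|e^t\|^2\Big]\\
&+\tfrac1{15}D^t+\tfrac16D^t+2(1-\gamma\mu)M\langle e^t,\Delta^t\rangle .
\end{aligned}
$$

Since $\gamma\mu\leqslant p/30$, the bracket is at least $\frac{14}{15}D^t$. Finally, $\frac{14}{15}-\frac1{15}-\frac16=\frac7{10}$. $\square$

***Proof of Theorem 1.*** Here $pH=70n^2$, so $\|e^t\|^2\leqslant D^t/(70n^2)$. Together with (3) and (7), this gives

$$2M|\langle e^t,\Delta^t\rangle|\leqslant2\sqrt2\,n\sqrt{\frac{D^t}{70n^2}}\sqrt{2D^t}=\frac{4}{\sqrt{70}}D^t\leqslant\frac12D^t .$$

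Lemma 2 now yields (5). Since $W^0=\|z^0-z^*\|^2$, iterating (5) gives

$$\mathbb E\big[W^T+\tfrac15D^{T-1}\big]\leqslant(1-\gamma\mu)^T\|z^0-z^*\|^2. \tag{9}$$

This already implies the statement proved in the appendix of Molodtsov et al. [2025].

The left side of (6) is $\mathbb E[W^T+2\|v^{T+1}\|^2]$, and the spare term in (9) covers the extra summand. Indeed, $u^{t+1}=u^t-v^{t+1}$, so (CS) and Lemma 1 give

$$\mathbb E_tD^{t+1}\leqslant2\|u^t\|^2+3\,\mathbb E_t\|v^{t+1}\|^2+pH\,\mathbb E_t\|e^{t+1}\|^2\leqslant\big(2+\tfrac1{10}+\tfrac16\big)D^t\leqslant3D^t .$$

Using Lemma 1 once more, $2\,\mathbb E\|v^{T+1}\|^2\leqslant\frac1{15}\mathbb ED^T\leqslant\frac15\mathbb ED^{T-1}$. Thus (9) implies (6). $\square$

***Proof of Corollary 1.*** Write $z^{t-1/2}-z^*=(z^t-z^*)-v^t$ and apply (Young) with $c=2$ to each part:

$$2M|\langle e^t,z^{t-1/2}-z^*\rangle|\leqslant4M^2\|e^t\|^2+\tfrac12\|z^t-z^*\|^2+\tfrac12\|v^t\|^2 .$$

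Whenever (4) holds we have $4M^2\leqslant8n^2\leqslant H/2$, and therefore

$$W^t\geqslant\tfrac12\|z^t-z^*\|^2+\tfrac H2\|e^t\|^2. \tag{10}$$

Combining (10) with (9) gives the claim. $\square$

***Proof of Corollary 2.*** It suffices to take $T=\lceil\frac1{\gamma\mu}\log\frac1\varepsilon\rceil$. Initialization costs $n$ oracle calls, and each iteration costs $pn+2(1-p)\leqslant3$ calls in expectation. $\square$

## C THE LARGER STEPSIZE

***Proof of Theorem 2.*** Take $H=70n^2$. Then (4) holds, so Lemmas 1 and 2 and inequality (10) apply. We cancel the inner product in Lemma 2 with a multiple of

$$U^t=\|u^t\|^2+2\|v^t\|^2 .$$

From $u^{t+1}=u^t-v^{t+1}$, $u^t=v^t-\Delta^t$ and (Young) with $c=1$,

$$U^{t+1}\leqslant\|u^t\|^2+\|v^t\|^2+2\langle v^{t+1},\Delta^t\rangle+4\|v^{t+1}\|^2 .$$

By (8), $\mathbb E_tv^{t+1}=-\delta-pe^t$, where $\delta=\gamma\big(F(z^{t+1/2})-F(z^{t-1/2})\big)$. By Assumption 2 and (CS),

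$$2\langle\delta,\Delta^t\rangle\geqslant2\gamma\mu\|\Delta^t\|^2\geqslant\gamma\mu\|u^t\|^2-2\gamma\mu\|v^t\|^2 .$$

Using $1+2\gamma\mu\leqslant2(1-\gamma\mu)$ and Lemma 1, we obtain

$$\mathbb E_tU^{t+1}\leqslant(1-\gamma\mu)U^t-2p\langle e^t,\Delta^t\rangle+\frac{2D^t}{15n^2}.$$

Multiply this by $K=(1-\gamma\mu)M/p\in[0,2n^2]$ and add it to Lemma 2. The inner products cancel, and $\frac4{15}<\frac7{10}$, so

$$\mathbb E_t\big[W^{t+1}+KU^{t+1}\big]\leqslant(1-\gamma\mu)\big(W^t+KU^t\big).$$

Since $\mathcal Z=\mathbb R^d$, we have $F(z^*)=0$, and hence $KU^0=K\gamma^2\|F(z^0)\|^2\leqslant\frac1{450}\|z^0-z^*\|^2$. Iterating and applying (10) proves the bound with the constant $2(1+\frac1{450})<3$. The complexity is counted as in Corollary 2. $\square$
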